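# An Age-Weighted Primal-Dual Method for Non-Convex Federated Learning With Client Sampling, Nearly Optimal Among One-Point Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—When all workers participate, the primal-dual method Local G-ECL is essentially equivalent to SCAFFOLD. Under client sampling the equivalence fails, and we use the difference to remove the $n^{2/3}$ factor in the known rates of SAGA and SCAFFOLD. We consider one-point algorithms: in each round, $s$ of $n$ workers are drawn uniformly with replacement, and each returns one mini-batch gradient at the broadcast model. The local losses are non-convex and $L$-smooth, with Hessian dissimilarity $\delta\le 2L$, initial gap $\Delta$, and no bound on gradient dissimilarity. Let $\beta=1+\sigma^2/(K\varepsilon)$, where $\sigma^2/K$ is the mini-batch variance. For $\varepsilon$ below a constant multiple of $L\Delta$, we show that the dimension-free minimax expected number of rounds to reach $\mathbb E\|\nabla f\|^2\le\varepsilon$ is**

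$$\frac ns+\frac{L\Delta}{\varepsilon}\left(1+\frac{\beta+\beta^{1/4}\sqrt{n\delta/L}}{s}\right),$$

**up to a factor $O(\log^{3/2}n)$. The result consists of (C1) an algorithm that weights stale dual variables by a $-3/2$ power law in their age, and (C2) a lower bound for all randomized one-point algorithms.**

***Index Terms*—Client sampling, data heterogeneity, federated learning, lower bounds, primal-dual optimization, variance reduction.**

## I. Introduction

Federated Learning (FL) systems with many workers reach only a small random cohort in each round. When the data are heterogeneous, the gradient of a cohort can be far from the global gradient. The usual remedy is to store a correction for each worker. However, this correction is about $n/s$ rounds old when it is next used, so the central question is how much its staleness costs.

Two approaches are known for non-convex losses. In the first, a sampled worker evaluates its gradient at the current model only. We call such methods *one-point algorithms*. They include SAGA [2], [3] and, when run with one mini-batch step per round, SCAFFOLD [4] and SCAFFOLD-M [5]. To our knowledge, the best guarantees in this class without a bound on gradient dissimilarity require order $n^{2/3}L\Delta/\varepsilon$ worker visits.

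The second approach is recursive variance reduction [6]–[11], which improves $n^{2/3}$ to $\sqrt n$. It asks the same worker for gradients at two different models. This is impossible when a worker can only give feedback on the deployed model.

Our starting point is the work of Tyou et al. [1]. They proved that Local Generalized Edge-Consensus Learning (Local G-ECL) and SCAFFOLD coincide under full participation, apart from the point at which the first local gradient is taken. They suggested that variance reduction may derive from the primal-dual formalism, and they left client sampling aside. We observe that under sampling the dual variable holds information that the control variate lacks. Every return of a worker then provides a recursive gradient estimate with a random lag. The contributions are as follows (see Table I).

**(C1) Age-weighted G-ECL and its convergence analysis:** We combine these estimates with power-law weights (Section III). With exact gradients and smoothness alone, the resulting one-point algorithm needs $\widetilde O(n+\sqrt n L\Delta/\varepsilon)$ visits, like the two-point methods. In general, its staleness term depends on $n$ only through $n\delta/L$ and a logarithm (Theorem 5).

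**(C2) A nearly matching lower bound:** In high dimension, no randomized one-point algorithm improves our rate by more than $O(\log^{3/2}n)$, for any cohort size, noise level or Hessian dissimilarity (Theorem 6). In particular, the factor $\beta^{1/4}$ is necessary.

In both results, a worker spends its $K$ samples on one mini-batch. Multiple local steps query several points and are not covered.

**TABLE I.** Rounds needed for $\mathbb E\|\nabla f\|^2\le\varepsilon$, divided by $L\Delta/\varepsilon$.

| Method | Communication complexity | Query points | Noise |
|---|---|---|---|
| SCAFFOLD [4] | $(n/s)^{2/3}+\beta/s$ | one* | ✓ |
| SAGA [3] | $1+n^{2/3}/s$ | one | |
| SCAFFOLD-M [5] | $1+(\beta+n^{2/3})/s$ | one* | ✓ |
| ZeroSARAH [9] | $1+\sqrt n/s$ | two | |
| SILVER [10] | $\widetilde O(1+\kappa\sqrt n/s)$ | two | |
| **Theorem 5** | $1+(\beta+\beta^{1/4}\sqrt{n\kappa}\,\log^{3/2}n)/s$ | one | ✓ |
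| **Theorem 6 (lower bound)** | $1+(\beta+\beta^{1/4}\sqrt{n\kappa})/s$ | one | ✓ |

Here $\kappa=\delta/(2L)\le1$. Initialization costs are omitted, and some earlier works sample without replacement. *When run with one mini-batch step per round.

## II. Related Works

We fix the notation, recall the two families of corrections, and state the remaining issues.

**Symbols and Notation**

- $n\ge2$, $s\ge1$, $K\ge1$: the number of workers, the cohort size and the mini-batch size.
- $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi)$, $f=\frac1n\sum_if_i$, and $h_i=f_i-f$.
- $x_t$, $v_t$, $\eta$: the model, the gradient estimate and the step size, with $x_{t+1}=x_t-\eta v_t$.
- $e_t=v_t-\nabla f(x_t)$: the estimation error.
- $C$, $c$: positive absolute constants that may change between lines.
- $a\wedge b=\min\{a,b\}$.

### A. Primal Variance Reduction

SAGA and one-step SCAFFOLD store the last gradient $c_i$ of worker $i$. A new gradient $g_i$ is corrected to $g_i-c_i+\bar c$, where $\bar c=\frac1n\sum_jc_j$.

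SARAH [6], SPIDER [7] and PAGE [8] instead use $v_{t-1}+\nabla f_i(x_t)-\nabla f_i(x_{t-1})$. The methods of [9]–[11] combine such differences with stored gradients to avoid periodic full participation, and [10], [11] exploit Hessian similarity.

For individually smooth finite sums, Peng et al. [12] prove an $\Omega(n+\sqrt nL\Delta/\varepsilon)$ lower bound that allows arbitrary queries. The distinction between one and several queries per sample is discussed by Arjevani et al. [13].

### B. Local G-ECL

Consider [1, Algorithm 2] with one local step, and take the gradient at the broadcast model. This is the version that is exactly equivalent to SCAFFOLD. Worker $i$ computes $x_i=x_t-\eta(g_i-\lambda_i)$, and the server averages these models to obtain $x_{t+1}$. The dual update is

$$\lambda_i\leftarrow\lambda_i+\frac{x_{t+1}-x_i}{\eta}=g_i-v_t. \tag{1}$$

Under sampling, only the cohort performs (1). A related rule is used by TAMUNA [14] for strongly convex losses.

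### C. Remaining Issues in Related Works

**(P1)** The above results do not determine whether a second query point is needed to improve on $n^{2/3}$.

**(P2)** They do not determine how staleness, gradient noise and Hessian dissimilarity interact in the optimal one-point rate.

## III. Age-Weighted G-ECL and Its Connection to Recursive Variance Reduction

### A. Stale Dual Variables and Stale Control Variates

*Proposition 1:* Suppose that gradients are exact and that worker $i$ was last sampled at step $t'<t$. Then Local G-ECL and SCAFFOLD satisfy, respectively,

$$\begin{aligned}
g_i-\lambda_i-\nabla f(x_t)&=e_{t'}+\nabla h_i(x_t)-\nabla h_i(x_{t'}),\\
g_i-c_i+\bar c-\nabla f(x_t)&=\bar c-\nabla f(x_{t'})+\nabla h_i(x_t)-\nabla h_i(x_{t'}).
\end{aligned}$$

*Proof:* Substitute $g_i=\nabla f_i(x_t)$, $\lambda_i=\nabla f_i(x_{t'})-v_{t'}$ and $c_i=\nabla f_i(x_{t'})$. ■

Under full participation, $t'=t-1$ and $\bar c=v_{t-1}$, so the two expressions agree. Under sampling, one vector $\bar c$ cannot match $\nabla f(x_{t'})$ for all the different times $t'$. The dual variable carries the estimate $v_{t'}$ from the correct time.

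### B. Age-Weighted G-ECL

*a) Weights:* Given an integer $N\ge1$ and a real number $k_0\ge1$, put $q=N/n$, $\tau=\lfloor n/N\rfloor$, $H=\sum_{m=1}^n1/m$, and

$$\theta_t=\sqrt{\frac{k_0}{k_0+(t\wedge\tau)}},\qquad p_k=\theta_{k-1}-\theta_k. \tag{2}$$

Dual variables of age $k$ receive total expected weight $p_k$. This is of order $\sqrt{k_0}\,k^{-3/2}$ for $k_0\le k\le\tau$. The remaining weight $\theta_t=1-\sum_{k\le t}p_k$ goes to an unbiased SAGA-type estimate, as in [9], [11].

The intuition for the exponent is a balance of two effects. With weights $k^{-1-\alpha}$, the variance injected at one step scales as $\sum_kk^{-2\alpha}$. Its accumulation over later steps scales as $\sum_kk^{2\alpha-2}$. Both sums are logarithmic at $\alpha=1/2$.

The same balance underlies the square-root factorization used in private counting [15]. Estimating a trend from irregular repeat observations goes back to repeat-sales price indices [16].

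*b) Silent replies:* The current model can depend on who was sampled earlier, so weighting workers by age could introduce bias. We therefore create the age-weighted dual variables from *silent* replies, which have no immediate effect on the model. Each is stored as a record with a random label $m$. It is used at most once, at the worker's $m$-th subsequent active reply.

**Algorithm 1: Age-Weighted G-ECL.**

1. Broadcast $x_0$ until every worker has replied, and let $g_i^0$ be the first reply of worker $i$. Set $v_{-1}=\frac1n\sum_ig_i^0$ and $\lambda_i=g_i^0-v_{-1}$.
2. **For** $t=0,\dots,T-1$:
   - Draw $N_t'\sim\mathrm{Poisson}(N)$. Broadcast $x_t$ until $N+N_t'$ replies have arrived. The first $N$ are *active* and the next $N_t'$ are *silent*. Discard any others.
   - Process the active replies $(i,g)$ in order. A record $(t',m,\mu)$ of worker $i$ is *due* if this is the $m$-th active reply of $i$ in the steps after $t'$. Compute
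   $$Y=\theta_t(g-\lambda_i-v_{t-1})+\sum_{(t',m,\mu)\text{ due}}\frac{mHp_{t-t'}}{q}\,(g-\mu-v_{t-1}).$$
   - Set $v_t=v_{t-1}+\frac{\theta_t}{n}\sum_i\lambda_i+\frac1N\sum Y$ and $x_{t+1}=x_t-\eta v_t$.
   - For each worker with an active reply, set $\lambda_i\leftarrow g-v_t$, using its first such reply.
   - For each silent reply $(i,g)$, draw $m\in\{1,\dots,n\}$ with probability $1/(mH)$ and store $(t,m,g-v_t)$ for worker $i$. Delete the records of step $t-\tau$.
3. Return $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

The workers are stateless. The server stores $O(n)$ vectors in expectation, as in SAGA.

## IV. Analysis of Age-Weighted G-ECL

*Notation:* For a random sequence $z=(z_t)$, let $|z|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|z_t\|^2$.

### A. Theoretical Assumptions

*Assumption 1 (Smoothness):* Every $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2 (Hessian dissimilarity):* Every $\nabla h_i$ is $\delta$-Lipschitz, where $0<\delta\le2L$.

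Assumption 1 implies Assumption 2 with $\delta=2L$, so the latter imposes no restriction.

*Assumption 3 (Bounded variance):* $\nabla F_i(x;\xi)$ is unbiased for $\nabla f_i(x)$ and has variance at most $\sigma^2$.

*Assumption 4 (Initial gap):* $f(x_0)-\inf f\le\Delta$.

A *one-point algorithm* chooses a model in each round, as a measurable function of its random seed and all past replies. Then $s$ workers are drawn independently and uniformly. Each draw, called a *visit*, returns the worker's index and the average of $K$ fresh stochastic gradients at that model. The algorithm may stop after any round and output any point.

Throughout, we set

$$\beta=1+\frac{\sigma^2}{K\varepsilon},\qquad\kappa=\frac{\delta}{2L},\qquad k_0=\frac{\sqrt\beta}{\kappa},\qquad\eta=\frac1{2L}.$$

### B. Convergence Rate and Communication Complexity

The following lemmas concern Algorithm 1 under Assumptions 1–4. They are proved in Appendix A.

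*Lemma 1 (Descent):* $|\nabla f(x)|_T^2\le 4L\Delta/T-\frac12|v|_T^2+|e|_T^2$.

The silent replies give an exact linear recursion for the error, although the trajectory is adaptive.

*Lemma 2 (Recursion for $e_t$):* There are martingale differences $\omega_t$ such that

$$e_t=\sum_{k=1}^tp_ke_{t-k}+\omega_t.$$

The next two lemmas bound the accumulation and the injection of variance.

*Lemma 3 (Accumulation):* $|e|_T^2\le(4+8H/k_0)\,|\omega|_T^2$.

*Lemma 4 (Injection):*

$$|\omega|_T^2\le C\left(\frac\beta N+\frac{H^2n\kappa\sqrt\beta}{N^2}\right)\left(|v|_T^2+|e|_T^2+\varepsilon\right).$$

**Theorem 5 (Communication complexity):** Suppose that Assumptions 1–4 hold and $0<\varepsilon\le L\Delta$. Run Algorithm 1 with

$$T=\lceil6L\Delta/\varepsilon\rceil,\qquad N=\left\lceil C_*\left(\beta+H^{3/2}\beta^{1/4}\sqrt{n\kappa}\right)\right\rceil,$$

where $C_*$ is a sufficiently large absolute constant. Then $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$, and the expected number of rounds is

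$$O\left(\frac{n\log n}{s}+\frac{L\Delta}{\varepsilon}\left(1+\frac{\beta+\beta^{1/4}\sqrt{n\kappa}\,\log^{3/2}n}{s}\right)\right).$$

*Proof:* Since $k_0\ge1$ and $\beta/k_0=\kappa\sqrt\beta$, Lemmas 3 and 4 give

$$|e|_T^2\le C\left(\frac{\beta+H\kappa\sqrt\beta}{N}+\frac{H^3n\kappa\sqrt\beta}{N^2}\right)\left(|v|_T^2+|e|_T^2+\varepsilon\right).$$

By Young's inequality, $H\kappa\sqrt\beta\le\beta+H^{3/2}\kappa^{3/2}\beta^{1/4}$. Hence the coefficient on the right is at most $1/4$ for large $C_*$, and $|e|_T^2\le(|v|_T^2+\varepsilon)/3$. Lemma 1 then gives $|\nabla f(x)|_T^2\le2\varepsilon/3+\varepsilon/3$.

Initialization takes at most $nH/s+1$ rounds in expectation. Each step takes at most $2N/s+1$ rounds in expectation. ■

### C. Lower Bound

Fix $n,s,K,L,\delta,\sigma,\Delta,\varepsilon$. Call a one-point algorithm *accurate* if it achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ on every instance satisfying Assumptions 1–4, in every dimension. Let $R^*$ be the infimum, over accurate algorithms, of the worst-case expected number of rounds.

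**Theorem 6 (Lower bound):** There is an absolute constant $c>0$ such that, whenever $0<\varepsilon\le cL\Delta$,

$$R^*\ge c\left(\frac ns+\frac{L\Delta}{\varepsilon}\left(1+\frac{\beta+\beta^{1/4}\sqrt{n\kappa}}{s}\right)\right). \tag{3}$$

The proof is in Appendix B. It places $\Theta(L\Delta/\varepsilon)$ locks along a line, and all of them must be opened to reach a stationary point. The key to each lock is visible only near that lock, where every worker's gradient hides it behind masks at many length scales. A mask can be removed only if its owner, or one of at most two partners, happens to be sampled again nearby. Counting these coincidences gives (3).

The use of a chain of hidden directions follows Carmon et al. [17]. Hiding a signal among individually smooth components is also the subject of [12].

*Corollary 7 (Minimax rate):* For $0<\varepsilon\le cL\Delta$, the right side of (3) determines $R^*$ up to a factor $O(\log^{3/2}n)$. Algorithm 1 is optimal among one-point algorithms up to this factor.

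### D. Comparison With the Previous Results

*a) One-point methods:* Young's inequality gives $\beta^{1/4}\sqrt{n\kappa}\le\beta+(n\kappa)^{2/3}$. Apart from logarithms and initialization, Theorem 5 is therefore never worse than the bounds of [3]–[5]. Its leading number of visits is smaller by a power of $n$ whenever $\beta\le n^{2/3-c}$.

*b) Two-point methods:* With exact gradients and $\delta\asymp L$, Theorem 5 matches the unrestricted lower bound of [12] up to logarithms. A second query point then gives no polynomial gain.

It does help when the workers are similar. Take $\sigma=0$, $s=1$, $\kappa=n^{-1/2}$ and $L\Delta/\varepsilon\ge n$ with $n$ large. The bound of [10] is $\widetilde O(L\Delta/\varepsilon)$, whereas every accurate one-point algorithm needs $\Omega(n^{1/4}L\Delta/\varepsilon)$ visits.

*c) Smooth sample losses:* The noise in Appendix B is additive. Thus Theorem 6 remains valid if every $F_i(\cdot;\xi)$ is required to be $L$-smooth.

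## V. Conclusion

Under client sampling, the dual variables of Local G-ECL provide recursive gradient estimates with random lags. Weighting them by age gives a one-point algorithm whose rate is minimax optimal up to $O(\log^{3/2}n)$ for smooth non-convex FL with uniform sampling. The logarithmic gap, non-uniform participation and multiple local steps are not resolved here.

## Appendix A. Proofs for the Upper Bound

Write $\varsigma^2=\sigma^2/K$ and $d_t=\nabla f(x_t)-v_{t-1}$. All second moments below are finite by induction on $t$.

### A. Proof of Lemma 1

Smoothness and $L\eta=1/2$ give

$$f(x_{t+1})\le f(x_t)-\tfrac\eta2\|\nabla f(x_t)\|^2-\tfrac\eta4\|v_t\|^2+\tfrac\eta2\|e_t\|^2.$$

Sum over $t$ and take expectations. ■

### B. Proof of Lemma 2

Let the *box* $(i,t',m)$ consist of the mini-batches behind the records of worker $i$ with step $t'$ and label $m$. By Poisson splitting, it contains a Poisson number of independent mini-batches, with mean $q/(mH)$. The boxes are mutually independent. They are also independent of the initialization and of the workers and mini-batches of the active replies.

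Consider an active reply $(i,g)$ at step $t$. It opens the boxes $(i,t-k,m_k(i))$ for $1\le k\le t\wedge\tau$. Here $m_k(i)-1$ counts the earlier active replies of $i$ in the steps after $t-k$. Since $\sum_i(m_k(i)-1)<Nk\le n$, we always have

$$m_k(i)\le n,\qquad\frac1n\sum_im_k(i)\le2. \tag{4}$$

Let $\mathcal G$ be generated by the initialization, the earlier active replies and the boxes that they opened. The models up to $x_t$, the estimates up to $v_{t-1}$ and the current $\lambda_i$ are $\mathcal G$-measurable.

No box is opened twice, and the identities of the active workers alone determine which boxes are opened. Given $(\mathcal G,i,g)$, the newly opened boxes therefore have their original distribution.

A record from step $t-k$ has $\mu=\nabla h_i(x_{t-k})-e_{t-k}$ plus centered noise. Since $\theta_t+\sum_{k\le t}p_k=1$,

$$\begin{aligned}
\mathbb E[Y\mid\mathcal G,i,g]={}&g-\nabla f_i(x_t)+d_t+\theta_t\big(\nabla h_i(x_t)-\lambda_i\big)\\
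&+\sum_{k\le t}p_k\big(\nabla h_i(x_t)-\nabla h_i(x_{t-k})+e_{t-k}\big).
\end{aligned} \tag{5}$$

The index $i$ is uniform given $\mathcal G$, and $\sum_ih_i=0$. Hence

$$\mathbb E[Y\mid\mathcal G]=d_t-\frac{\theta_t}{n}\sum_i\lambda_i+\sum_{k\le t}p_ke_{t-k}.$$

The lemma follows with $\omega_t=\frac1N\sum(Y-\mathbb E[Y\mid\mathcal G])$, where the sum is over the active replies of step $t$. ■

### C. Proof of Lemma 3

By (2) and convexity, $p_k$ is nonincreasing and

$$p_k\le\frac{\theta_{k-1}}{2(k_0+k-1)},\qquad p_k\le\frac{\sqrt{k_0}}{2k^{3/2}}. \tag{6}$$

Let $p(z)=\sum_kp_kz^k$, so that $p(1)<1$, and write $1/(1-p(z))=\sum_j\pi_jz^j$. Lemma 2 gives $e_t=\sum_{j\le t}\pi_{t-j}\omega_j$. By orthogonality, $|e|_T^2\le|\omega|_T^2\sum_j\pi_j^2$.

For $\alpha\in(0,\pi]$, put $m=\lfloor\pi/\alpha\rfloor\wedge\tau$. Abel summation gives

$$|1-p(e^{\mathrm i\alpha})|\ge\theta_m-\Big|\sum_{k>m}p_ke^{\mathrm ik\alpha}\Big|\ge\theta_m-\frac{p_{m+1}}{\sin(\alpha/2)}\ge\frac{\theta_m}{2}.$$

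For the last inequality, $p_{m+1}=0$ if $m=\tau$. Otherwise use (6) and $k_0+m\ge\pi/\alpha\ge1/\sin(\alpha/2)$. Parseval's identity now yields

$$\sum_j\pi_j^2\le\frac4\pi\int_0^\pi\left(1+\frac{(\pi/\alpha)\wedge n}{k_0}\right)d\alpha=4+\frac{4(1+\ln n)}{k_0}\le4+\frac{8H}{k_0}.\quad ■$$

### D. Proof of Lemma 4

Put $Z^2=|v|_T^2+|e|_T^2+\varsigma^2$. By (6),

$$\sum_kp_k^2\le\frac1{2k_0},\qquad\sum_kkp_k\le\sqrt{k_0/q},\qquad\sum_kk^2p_k^2\le\frac{k_0H}{4}. \tag{7}$$

Since $\mathbb E\|\omega_t\|^2\le N^{-2}\sum\mathbb E\|Y\|^2$, it suffices to bound the conditional variance of $Y$ and the conditional mean (5).

We use two elementary estimates. First, the sequence $\delta(x_t-x_{t-k})$, set to zero for $t<k$, has norm at most $\kappa k|v|_T$. Second, $|d|_T\le CZ$, because $\mathbb E\|d_0\|^2\le\varsigma^2$ and $\|d_t\|\le\|v_{t-1}\|/2+\|e_{t-1}\|$ for $t\ge1$.

*a) Conditional variance:* Each box contributes a compound Poisson sum. After averaging over $g$, the box of age $k$ contributes variance at most

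$$\frac{m_k(i)Hp_k^2}{q}\Big[\big(\|d_t\|+\delta\|x_t-x_{t-k}\|+\|e_{t-k}\|\big)^2+2\varsigma^2\Big].$$

The bracket does not depend on $i$. By (4) and (7), the time average of the expected total variance is at most

$$\frac{CH}{q}\left(\frac{Z^2}{k_0}+H\kappa^2k_0|v|_T^2\right). \tag{8}$$

*b) Staleness of $\lambda_i$:* Let $t_i<t$ be the last step that updated $\lambda_i$. Then

$$\nabla h_i(x_t)-\lambda_i=\big(\nabla h_i(x_t)-\nabla h_i(x_{t_i})\big)+e_{t_i}-\text{noise}. \tag{9}$$

If there is no such step, take $t_i=0$ and omit $e_{t_i}$. In either case the noise has second moment at most $\varsigma^2$, since the reply used is selected by worker identities alone.

A step updates at most $N\wedge n$ workers. It misses a given worker with probability $a=(1-1/n)^N\le e^{-q}$, independently of the past. Thus

$$\frac1n\sum_i\mathbb E\|e_{t_i}\|^2\le(q\wedge1)\sum_{j<t}a^{t-1-j}\,\mathbb E\|e_j\|^2,$$

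and the time average of the right side is at most $2|e|_T^2$.

Let $\Gamma_t=\frac1n\sum_i\mathbb E\|x_t-x_{t_i}\|^2$. Minkowski's inequality gives

$$\sqrt{\Gamma_{t+1}}\le\sqrt{a\Gamma_t}+\eta\,(\mathbb E\|v_t\|^2)^{1/2},\qquad\Gamma_0=0.$$

Put $\bar\tau=1/(1-\sqrt a)$, so that $\bar\tau\le1+2/q\le3(1+\tau)$. By the Cauchy–Schwarz inequality,

$$\Gamma_t\le\eta^2(t\wedge\bar\tau)\sum_{j<t}a^{(t-1-j)/2}\,\mathbb E\|v_j\|^2.$$

Since $\theta_t^2(t\wedge\bar\tau)\le3k_0$, the time average of $\theta_t^2\delta^2\Gamma_t$ is at most $3\kappa^2k_0(1+2/q)|v|_T^2$.

*c) Conclusion:* By Minkowski's inequality and (7), the last sum in (5) has norm at most $\kappa\sqrt{k_0/q}\,|v|_T+|e|_T$. Combining this with (8) and the bounds for (9) gives

$$|\omega|_T^2\le\frac CN\left[Z^2+\kappa^2k_0|v|_T^2+\frac{H^2}{q}\left(\frac{Z^2}{k_0}+\kappa^2k_0|v|_T^2\right)\right].$$

Finally, use $Z^2\le\beta(|v|_T^2+|e|_T^2+\varepsilon)$ and $\kappa^2k_0=\beta/k_0=\kappa\sqrt\beta\le\beta$. ■

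## Appendix B. Proof of the Lower Bound

### A. The Global Loss

Fix a smooth nondecreasing function $\Psi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

$$\begin{gathered}
\chi(t)=\Psi(t+2)\Psi(3-t),\qquad\Xi(t)=2\int_{-\infty}^t\chi,\qquad\Phi(t)=10\,\Xi\big((t+1)/4\big),\\
\Theta(t)=\int_0^t\big(2\Psi(z+1)-1\big)\,dz,\qquad\rho_r(y)=\big(1-\Psi(\|y\|/r)\big)y.
\end{gathered}$$

Thus $\chi=1$ on $[0,1]$, $\chi=0$ outside $(-1,2)$, and $\Phi'=5$ on $[-1,3]$. The map $\rho_r$ is the identity for $\|y\|\le r$ and vanishes for $\|y\|\ge2r$. In every dimension, its first and second derivatives have norms at most $C$ and $C/r$.

A point is $(z,y,w_1,\dots,w_M)\in\mathbb R\times(\mathbb R^D)^{M+1}$. Draw *keys* $u_j\sim\mathcal N(0,I/D)$ and uniform unit vectors $\phi_j$ for $1\le j\le M$, all independently. Let $A_1,A_2,A_3$ be large absolute constants, chosen in this order. Write $\rho=\rho_{A_3}$ and put

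$$a_j=\langle\phi_j,\rho(w_j)\rangle,\qquad b_j=\langle u_j,\rho(y)\rangle,\qquad a_0=3,\qquad a_{M+1}=0,$$

$$P_j=\Psi(a_j)+\Psi(a_{j+1})+\Psi(a_{j-1})\Psi(b_j).$$

The normalized global loss is

$$\begin{aligned}
\mathsf F={}&A_1\Big(\tfrac12\|y\|^2-3\sum_{j=1}^M\chi(z-j)b_j\Big)+\sum_{j=1}^M\Big(\tfrac12\|w_j\|^2-P_j\Phi(a_j)\Big)\\
&+A_2\Big(\Theta(z)-\sum_{j=0}^M\Psi(a_j-1)\,\Xi(z-j)\Big).
\end{aligned}$$

*Lemma 8 (Locks):* Suppose that the Gram matrix of the keys is within $1/10$ of the identity in operator norm. Then, for an absolute constant $C_0$, the function $\mathsf F$ is $C_0$-smooth and $\mathsf F(0)-\inf\mathsf F\le C_0M$. Moreover, $\|\nabla\mathsf F\|\le1$ implies $a_M\ge2$.

*Proof:* The gap bound follows from $\Theta\ge-1$ and the boundedness of $\rho,\Psi,\Phi,\Xi$.

For smoothness, regard the non-quadratic part as a function of $(z,a,b)$. Its Hessian has $O(1)$ nonzero entries per row, each of size $O(1)$, because at most three indices satisfy $z-j\in(-1,2)$. Its first partial derivatives are $O(1)$. Only $O(1)$ of those with respect to the $b_j$ are nonzero, because $\sum_jb_j^2\le5A_3^2$. The chain rule gives the claim.

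Now suppose that $\|\nabla\mathsf F\|\le1$.

*The block $y$.* Since $|\Psi'(t)|\le C|t|$, the terms $P_j\Phi(a_j)$ contribute at most $C\|y\|$ to the norm of $\nabla_y\mathsf F$. Hence

$$\Big\|y-3\nabla\rho(y)\sum_j\chi(z-j)u_j\Big\|\le\frac{1+C\|y\|}{A_1}.$$

For large $A_1$, this gives $\|y\|\le C$ with $C$ independent of $A_1,A_2,A_3$, and the right side is then at most $1/4$. For large $A_3$, the map $\rho$ is the identity near $y$. The Gram condition therefore gives

$$z\in[j,j+1]\ \Longrightarrow\ b_j\ge2. \tag{10}$$

*The blocks $w_j$.* We have $\nabla_{w_j}\mathsf F=w_j-\Lambda_j\nabla\rho(w_j)\phi_j$, where $\Lambda_j=-\partial\mathsf F/\partial a_j$. This is a sum of nonnegative terms, and $P_j\Phi'(a_j)\le\Lambda_j\le CA_2$. For large $A_3$ we obtain $\|w_j\|<A_3$, so $|a_j-\Lambda_j|\le1$ and $a_j\ge-1$. Since $\Phi'=5$ on $[-1,3]$,

$$P_j\ge1\ \Longrightarrow\ a_j\ge3. \tag{11}$$

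If $a_j\ge2$ for some $j\ge1$, then (11) gives $a_j\ge3$ and $a_{j-1}\ge3$. Hence there is $j^*\ge0$ with $a_j\ge3$ for $j\le j^*$ and $a_j<2$ for $j>j^*$.

*The coordinate $z$.* The first term of $\mathsf F$ contributes at most $CA_1$ to $|\partial_z\mathsf F|$. For large $A_2$, it follows that

$$\Big|\Theta'(z)-2\sum_{j=0}^{j^*}\chi(z-j)\Big|<1.$$

The expression inside is at most $-1$ for $z\le j^*+1$, and it equals $1$ for $z\ge j^*+2$. So $z\in(j^*+1,j^*+2)$. If $j^*<M$, then (10) gives $P_{j^*+1}\ge1$, and (11) contradicts the definition of $j^*$. ■

### B. The Local Losses

We use two variants. In the *homogeneous* variant, $\mathsf H_i=0$ for all $i$.

In the *heterogeneous* variant, divide the workers into groups of size two or three. Give them coefficients $\gamma_i$ equal to $(1,-1)$ or $(1,1,-2)$ within each group. For a large absolute constant $C_1\ge2A_3$ and levels $l=0,\dots,J$, put

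$$r_l=16^l\lceil C_1k_0\rceil,\qquad W_l=64\cdot32^l\,r_0,\qquad M=W_J.$$

At level $l$, partition $[0,M)$ into *cells* of length $W_l$. These partitions are nested. For a level-$l$ cell $I=[z_-,z_+)$, let

$$\psi_I(z)=\Psi\big(2(z-z_-)/r_l\big)\,\Psi\big(2(z_+-z)/r_l\big).$$

Draw independent *masks* $\zeta_{G,I}\sim\mathcal N(0,I/D)$ for all groups $G$ and cells $I$. For $i\in G$, define

$$\mathsf H_i=\gamma_i\sum_{l=0}^J\sqrt\beta\,8^l\sum_{I\text{ of level }l}\psi_I(z)\,\langle\zeta_{G,I},\rho_{r_l}(y)\rangle.$$

Then $\sum_i\mathsf H_i=0$. If every mask has norm at most $2$, then for large $C_1$,

$$\|\nabla^2\mathsf H_i\|_2\le C\sum_l\sqrt\beta\,8^l/r_l\le\kappa.$$

In both variants, a visit returns $\nabla(\mathsf F+\mathsf H_i)$ with fresh $\mathcal N(0,BI/D)$ noise added to the block $y$, where $B=(\beta-1)/4$.

Call the instance *regular* if the Gram condition and the mask bounds hold. Its probability tends to $1$ as $D\to\infty$.

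To restore units, let $L_0=C_0+1$, $\ell=2L_0\sqrt\varepsilon/L$, $x_0=0$ and

$$f_i(x)=\frac{L\ell^2}{L_0}(\mathsf F+\mathsf H_i)(x/\ell).$$

Gradients are multiplied by $2\sqrt\varepsilon$, so a reply has variance $4\varepsilon B=\sigma^2/K$. This is realized by averaging $K$ Gaussian samples of variance $\sigma^2$. A regular instance satisfies Assumptions 1–4 whenever

$$M\le M_0:=\frac{L\Delta}{4L_0^2\varepsilon}.$$

On such an instance, Lemma 8 and Markov's inequality show that an accurate algorithm outputs a point with $a_M\ge2$ with probability at least $3/4$. We work in normalized units from now on.

### C. Information About a Key

Consider a run of exactly $Q$ visits, where $Q$ does not depend on $D$. Its *pattern* lists the worker of each visit $\nu$ and the integer $\lfloor z_\nu\rfloor$, clipped to $[-1,M+2]$. The following definitions depend only on the pattern.

Level $l$ is *private* for a visit if the visit lies in a level-$l$ cell that receives no other visit from the same group. Let $l_\nu$ be the largest private level of visit $\nu$, or $-1$ if there is none.

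- If $l_\nu\ge0$, the *private mask* $\zeta_\nu$ is the corresponding $\zeta_{G,I}$, and we set $\sigma_\nu^2=\beta\,64^{l_\nu}$.
- If $l_\nu=-1$, the private mask is the $\mathcal N(0,I/D)$ vector generating that visit's noise, and we set $\sigma_\nu^2=B$.

In both cases,

$$1\wedge\sigma_\nu^{-2}\le64^{-l_\nu}/\beta. \tag{12}$$

Visit $\nu$ *sees* $j$ if $|\lfloor z_\nu\rfloor-j|\le1$. Put

$$\mathcal I_j=\sum_{\nu\text{ sees }j}\sigma_\nu^{-2}\in[0,\infty].$$

An index $j\in\{1,\dots,M\}$ is *interior* if, at every level, some $\psi_I$ equals $1$ on $[j-1,j+2]$. In the homogeneous variant, every index is interior and every $l_\nu$ is $-1$.

Let $\mathcal E$ be the event that some interior $j$ has $\mathcal I_j\le c_0:=(12A_1A_3)^{-2}$.

*Lemma 9 (Hiding):* As $D\to\infty$, $\mathbb P(\mathcal E\text{ and }a_M(\hat x)\ge1)\to0$, uniformly over algorithms.

*Proof:* The number of patterns does not depend on $D$. It therefore suffices to treat one pattern and one interior $j$ with $\mathcal I_j\le c_0$. Fix the sequence of workers accordingly.

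Call a query or the output a *hit* if $b_j\ge1$, or if $a_{j'}\ge1$ for some $j'\ge j$. Near a point that is not a hit, $\mathsf F$ is unchanged when we replace $\Psi(b_j)$ and all $a_{j'}$ with $j'\ge j$ by zero.

Consider the surrogate run that always uses this modified function and aborts if a query departs from the pattern. When the real run has the given pattern, the two runs agree up to and including the first hit. So it suffices to show that the surrogate run has a hit with probability $o(1)$.

The surrogate run is independent of $\phi_j,\dots,\phi_M$. By Chebyshev's inequality, hits through the $a_{j'}$ have probability at most $4A_3^2(Q+1)M/D$.

The key $u_j$ enters the surrogate run only through $-3A_1\chi(z-j)b_j$, and hence only at visits that see $j$. The private mask $\zeta_\nu$ of such a visit enters no other reply.

The Jacobian of $\rho_r$ at $y$ is a linear combination of $I$ and $yy^\top$. Thus the reply depends on $(u_j,\zeta_\nu)$ only through one linear combination of them and through their inner products with $y_\nu$. In that combination, the coefficient of $u_j$ has modulus at most $3A_1$. When it is nonzero, $\|y_\nu\|<2A_3\le r_0$, so the coefficient of $\zeta_\nu$ has modulus at least $\sigma_\nu$.

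Consequently, the reply depends on $(u_j,\zeta_\nu)$ only through

$$\alpha_\nu u_j+\zeta_\nu\quad\text{and}\quad\langle u_j,y_\nu\rangle,$$

where $\alpha_\nu$ is determined by the query and $|\alpha_\nu|\le\bar\alpha_\nu:=3A_1/\sigma_\nu$.

Take new independent vectors $\zeta'_\nu,\zeta''_\nu\sim\mathcal N(0,I/D)$ and let $o_\nu=\bar\alpha_\nu u_j+\zeta'_\nu$. Because $\zeta_\nu$ is used only once, the joint law of $u_j$ and the run is unchanged if we replace $\alpha_\nu u_j+\zeta_\nu$ by

$$\frac{\alpha_\nu}{\bar\alpha_\nu}\,o_\nu+\sqrt{1-\alpha_\nu^2/\bar\alpha_\nu^2}\;\zeta''_\nu.$$

Write $u_j=\hat u+u'$, where $\hat u=\mathbb E[u_j\mid(o_\nu)_\nu]$. Both parts are isotropic Gaussian vectors, and $u'$ is independent of $(o_\nu)_\nu$. Moreover,

$$\mathbb E\|\hat u\|^2\le\sum_\nu\bar\alpha_\nu^2\le9A_1^2c_0=(4A_3)^{-2}.$$

Condition on $(o_\nu)_\nu$, $(\zeta''_\nu)_\nu$, the seed, and all other keys, directions, masks and noise. The run then learns about $u'$ only through at most $Q$ adaptive linear measurements $\langle u',y_\nu\rangle$.

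Apply Gram–Schmidt orthogonalization to the $y$-blocks of the successive queries and the output. Each new coordinate of $u'$ is conditionally centered Gaussian with variance at most $1/D$. So the projection $\Pi u'$ onto their span satisfies $\mathbb E\|\Pi u'\|^2\le(Q+1)/D$.

The norm of $\hat u$ concentrates as $D\to\infty$. With probability $1-o(1)$, every point of the run therefore has

$$|b_j|\le2A_3\big(\|\hat u\|+\|\Pi u'\|\big)\le\tfrac12+o(1).\quad ■$$

### D. Counting Repeated Visits

Let $N_*=c_1\sqrt{n\beta/k_0}=c_1\beta^{1/4}\sqrt{n\kappa}$, where $c_1$ is a small absolute constant. Since $W_0\le128C_1k_0$,

$$N_*^2W_0\le Cc_1^2\,n\beta. \tag{13}$$

*Lemma 10 (Repeated visits):* In the heterogeneous variant, suppose that $N_*M\ge n$ and $Q=\lfloor N_*M\rfloor$. Then every algorithm has $\mathbb P(\mathcal E)\ge7/8$.

*Proof:* At level $l$, each cell excludes at most $2r_l+2\le4r_l$ indices from being interior. In total, at most $M\sum_l4r_l/W_l\le M/8$ indices are not interior.

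Call a level-$l$ cell *heavy* if it receives more than $8N_*W_l$ visits. The maximal heavy cells are disjoint, so their total length is at most $M/8$. Hence at least $3M/4$ indices are interior and lie in no heavy cell. Call them *good*.

Let $X_l$ count the visits that lie in non-heavy level-$l$ cells and for which level $l$ is not private. Each query is chosen before its worker is drawn. If its cell has received at most $8N_*W_l$ earlier visits, it repeats one of their groups with conditional probability at most $24N_*W_l/n$. The count $X_l$ is at most twice the number of such repeats, so

$$\mathbb EX_l\le48\,QN_*W_l/n.$$

A visit sees at most three indices. If it sees a good index and $l_\nu<J$, then it is counted in $X_{l_\nu+1}$. By (12),

$$\mathbb E\sum_{j\text{ good}}(1\wedge\mathcal I_j)\le\frac3\beta\Big(64^{-J}Q+\sum_{l=0}^J64^{1-l}\,\mathbb EX_l\Big)\le\frac{CQ}{\beta}\Big(64^{-J}+\frac{N_*W_0}{n}\Big).$$

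We have $64^{-J}\le W_0/M\le N_*W_0/n$. By (13), the expectation is therefore at most $Cc_1^2M$. Outside $\mathcal E$, the sum is at least $3c_0M/4$. Markov's inequality proves the lemma for small $c_1$. ■

### E. Proof of Theorem 6

Fix an accurate algorithm, and let $\bar R$ be its worst-case expected number of rounds. We may assume $M_0\ge4$.

Given $Q$, truncate the run after $Q$ visits, with output $0$ if it has not stopped. If it stops earlier, pad it with ignored visits at $z=-1$. Suppose that $\mathbb P(\mathcal E)\ge7/8$.

By Lemma 9 and accuracy, the algorithm stops within $Q$ visits with probability at most $1/8+1/4+o(1)$. For large $D$, some regular instance thus requires more than $Q$ visits with probability at least $1/2$. This gives

$$s\bar R\ge(Q+1)/2. \tag{14}$$

We now obtain the four terms of (3).

*a) The sequential term:* Use the homogeneous variant with $M=\lfloor M_0\rfloor$ and $Q=s\lfloor M/4\rfloor$. At most $M/4$ models are broadcast, so some index is never seen and $\mathcal E$ holds. Hence $\bar R\ge cM_0$.

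*b) The noise term:* If $B>0$, use the same variant with $Q=\lfloor c_0BM/3\rfloor$. Then $\sum_j\mathcal I_j\le3Q/B\le c_0M$, so $\mathcal E$ holds. Together with a), this gives $s\bar R\ge c\beta M_0$, which also holds when $B=0$.

*c) The initialization term:* In one dimension with exact gradients, take

$$f_1(x)=\tfrac L2x^2\pm n\sqrt{2L\Delta}\,x,\qquad f_i(x)=\tfrac L2x^2\quad(i\ge2).$$

If the algorithm stops without seeing worker 1, its output does not depend on the sign. The squared gradient, averaged over the two signs, is then at least $2L\Delta$. So this event has probability at most $\varepsilon/(2L\Delta)\le1/4$.

Worker 1 appears in the first $\lfloor n/4\rfloor$ visits with probability at most $1/4$. Hence $s\bar R\ge n/8$.

*d) The staleness term:* We show that $s\bar R\ge cN_*M_0$.

If $M_0<W_0$, then (13) gives $N_*M_0\le C\sqrt{n\beta M_0}\le C(n+\beta M_0)$, and b) and c) suffice.

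Otherwise, choose the largest $J$ with $M=W_J\le M_0$, so that $M>M_0/32$. If $N_*M<n$, then c) suffices. If $N_*M\ge n$, then Lemma 10 and (14) give $s\bar R\ge N_*M/2$.

Averaging the four bounds proves (3). ■
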